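# Neural graphical modelling over long horizons: a lower bound and a matching algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a dynamical system is often inferred by fitting a neural differential equation to one noisy trajectory. The guarantee of Bellot, Branson and van der Schaar for this problem asks, at best, for a squared signal of order $N^{-1/2}$, where $N$ is the effective sample size. Since the network has finitely many parameters, one would expect this to improve to $N^{-1}$. We prove that it does not. Over a horizon $T$, the minimax threshold for the squared edge strength is $\sqrt T/N$ up to logarithmic factors, throughout the range $\log^2N\le T\le N/\log^7N$. The lower bound holds for every estimator and every choice of observation times, with four variables, a fixed architecture, bounded weights and a known initial state. It comes from a network that emits any prescribed sequence of signs at arbitrarily small amplitude. A debiased collocation method attains the threshold for analytic networks of any depth, without stability or mixing assumptions.

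## 1 Introduction

We ask how weak an interaction in a dynamical system can be and still be found from noisy observations. The data are

$$\mathbf y_i=\mathbf x(t_i)+\boldsymbol\xi_i,\quad i=1,\dots,n,\qquad \dot{\mathbf x}(t)=\mathbf f(\mathbf x(t)),\quad t\in[0,T],\tag{1}$$

where the noise is Gaussian and each component $f_j$ is an analytic neural network. The target is the graph $G$ with an edge $l\to j$ whenever $f_j$ depends on $x_l$.

Bellot et al. (2022) analyse penalized trajectory fitting under this observation model (their Assumption 1). Their Lemmas 3 and 5 give recovery once the relevant first-layer weights exceed roughly $N^{-1/(2\nu)}$. Here $\nu$ is a Łojasiewicz exponent, equal to $2$ in the most favourable case. Three considerations bear on whether this can be improved.

- **The rate looks loose.** It comes from a uniform deviation bound. In regression with a fixed architecture, localization improves the corresponding squared error from $n^{-1/2}$ to $n^{-1}$, up to logarithms.
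- **The horizon can add complexity.** The analysis treats the loss as Lipschitz in the weights with a constant independent of $T$. In a chaotic system, a longer trajectory exposes more digits of the weights.
- **Variables can live on different scales.** Bellot et al. report this as an unresolved empirical difficulty. A chaotic component of small amplitude is hard to tell from noise, even though its equations are simple.

**Contributions.** We show that the last two effects together determine the answer. No estimator recovers the graph uniformly at squared strength below $\sqrt T/N$ (Theorem 1), and an explicit estimator recovers it above that level (Theorem 2), both up to logarithms. The rate $N^{-1/2}$ can therefore be improved by the factor $\sqrt{T/N}$ and no more. At a fixed sampling frequency, its exponent cannot be improved at all. We also find the exact order of the uniform deviation of the trajectory loss (Proposition 1).

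## 2 Related work

The guarantees of Bellot et al. (2022) adapt the regression analysis of Dinh & Ho (2020). Later work on continuous-time structure learning establishes identifiability and consistency for stochastic differential equations (Wang et al., 2023; Manten et al., 2024). Bento et al. (2011) give lower bounds for such equations. There the noise drives the dynamics, whereas in (1) it only affects the measurements.

On a fixed horizon, identifiable parametric equations can be estimated at rate $n^{-1/2}$ by smoothing and matching derivatives (Varah, 1982; Gugushvili & Klaassen, 2012). Schötz & Siebel (2024) prove slower minimax rates by perturbing the vector field within an infinite-dimensional Hölder class. Such perturbations are unavailable in a fixed architecture.

Closest to our work, McGoff & Nobel (2020) show that a family of dynamical models has positive Gaussian mean width exactly when it has positive entropy, and that least squares can then be inconsistent. Proposition 1 is a quantitative counterpart for networks. Theorems 1 and 2 concern all estimators and identify the rate. Shumaylov et al. (2025) show that chaos helps identification from noiseless data, while we measure its worst-case cost under noise.

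Several of our tools are borrowed. Our example approximates a Hénon-type map near its anti-integrable limit (Devaney & Nitecki, 1979; Aubry & Abramovici, 1990). Small horseshoes with logarithmic return times are known from the study of tail entropy (Burguet et al., 2015). The random-sign mixture is Ingster's method (Ingster & Suslina, 2003). Removing bias with imaginary noise is due to Stefanski (1989), and sample splitting for quadratic functionals appears in Bickel & Ritov (1988).

## 3 Graphical Modelling over Long Horizons

Fix a compact cube $\mathcal X\subset\mathbb R^d$ and a real-analytic activation $\phi:\mathbb R\to\mathbb R$. Let $\mathcal F=\{g_\theta:\theta\in\Theta\}$ consist of the scalar feed-forward networks with $M\ge1$ hidden layers of width $h$ and all weights and biases in $[-\Lambda,\Lambda]$.

Positive constants $c,C$ depend only on $(\mathcal F,\mathcal X)$ and may change between occurrences. Terms $o(1)$ vanish as $N\to\infty$, uniformly over everything except $(\mathcal F,\mathcal X)$.

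**Definition 1** (System). *A system with horizon $T\ge1$ is a field $\mathbf f\in\mathcal F^d$ together with a solution $\mathbf x:[0,T]\to\mathcal X$ of $\dot{\mathbf x}=\mathbf f(\mathbf x)$. Its graph $G$ contains $l\to j$ if and only if $\partial_lf_j\not\equiv0$.*

**Assumption 1** (Observations). *We observe (1) at fixed times $0\le t_1<\dots<t_n\le T$. The noise is centred and jointly Gaussian with*

$$\mathbb E\,\boldsymbol\xi_i\boldsymbol\xi_{i'}^\top=e^{-|t_i-t_{i'}|/\tau}I_d,$$

*where $\tau\in[0,1]$ is known and $\tau=0$ means independent standard noise. The effective sample size is $N=\min(n,T/\tau)$.*

Bellot et al. express their rates through the vector $\alpha$ of eigenvalues of the noise covariance. For $t_i=iT/n$, summing the squared entries of that matrix gives $\|\alpha\|_2/n\asymp N^{-1/2}$, so the two notions agree. For random times independent of the noise, our statements apply conditionally on the times.

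### 3.1 Edge strength

An input can have large first-layer weights and almost no effect on the observed dynamics. We therefore measure an edge by the error incurred without it. Write $\langle F,F'\rangle_T=T^{-1}\int_0^TF\cdot F'\,dt$, with norm $\|\cdot\|_T$.

**Definition 2** (Strength). *The strength of $l\to j$ is*

$$\beta_{lj}=\inf\big\{\|\dot x_j-g(\mathbf x)\|_T:\ g\in\mathcal F,\ \partial_lg\equiv0\big\},$$

*and $\beta_{\min}$ is the least strength of an edge of $G$.*

Setting the first-layer weights of input $l$ to zero shows that $\beta_{lj}$ is at most $C$ times their norm. Our lower bound thus also applies to the minimum weight condition of Bellot et al.

### 3.2 Finite-sample limits

**Assumption 2** (Minimal capacity, for lower bounds only). *We have $d\ge4$, $\mathcal X\supseteq[-1,1]^d$, $\phi'''\not\equiv0$, $h\ge40$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $\phi$ and $M$.*

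This allows tanh, sigmoid, arctan and softplus, at any depth.

**Theorem 1** (Lower bound). *Let Assumptions 1 and 2 hold and let $\log^2N\le T\le N$. For all observation times and every estimator $\hat G$, there is a system with $\mathbf x(0)=(1,0,\dots,0)$ such that*

$$\beta_{\min}^2\ge\frac{\sqrt T}{N\log^CN}\qquad\text{and}\qquad\mathbb P(\hat G\ne G)\ge\frac12-o(1).$$

**Theorem 2** (Matching upper bound). *Let Assumption 1 hold and let $1\le T\le N/\log^7N$. Suppose every subinterval of $[0,T]$ of length $\Delta=(T/N)\log^2N$ contains an observation time. Put*

$$\lambda=\frac{\sqrt T\log^{11}N}{N}.$$

*For every system, with probability $1-o(1)$, the estimator of Section 3.3 satisfies*

$$\{l\to j:\ \beta_{lj}^2\ge4\lambda\}\subseteq\hat G\subseteq G.$$

*In particular, $\hat G=G$ on this event if $\beta_{\min}^2\ge4\lambda$.*

The Appendix contains all proofs. The gap condition holds for equally spaced times. By a union bound, it also holds with probability $1-o(1)$ for $n$ independent uniform times.

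**Remark on the rate.** The threshold $\sqrt T/N$ is that for detecting a Gaussian mean in dimension $T$. A fixed network thus behaves like a model with one free parameter per unit of time. With independent noise and a fixed budget $n$, lengthening the horizon makes the worst case harder. When $T\asymp N$, the lower bound is $N^{-1/2}$ up to logarithms.

The same example determines the deviation of the trajectory loss. For a path $\mathbf z$, let $\mathcal R_n(\mathbf z)=n^{-1}\sum_i|\mathbf y_i-\mathbf z(t_i)|^2$ and $\mathcal R(\mathbf z)=\mathbb E\,\mathcal R_n(\mathbf z)$. Let $\mathcal S$ be the set of trajectories of systems started at $(1,0,\dots,0)$.

**Proposition 1** (Uniform deviation). *Let Assumptions 1 and 2 hold with $\tau=0$, $t_i=iT/n$ and $C\le T\le n$. For every true system,*

$$c\sqrt{T/n}\ \le\ \mathbb E\sup_{\mathbf z\in\mathcal S}|\mathcal R_n(\mathbf z)-\mathcal R(\mathbf z)|\ \le\ C\sqrt{T/n}.$$

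**Remark on trajectory fitting.** In this setting, Lemma 2 of Bellot et al. gives a deviation of order $\sqrt{\log n/n}$, which their later proofs use uniformly over the weights. That uniform rate fails once $T/\log n\to\infty$. Theorem 2 avoids the problem by never integrating a candidate vector field.

### 3.3 Algorithm: Debiased Split Collocation

By analyticity and compactness, there is $\rho\in(0,1]$ with two properties.

- Each $g_\theta|_{\mathcal X}$ has an extension $\bar g_\theta:\mathbb C^d\to\mathbb C$ that is holomorphic within distance $\rho$ of $\mathcal X$, and these extensions are bounded and jointly Lipschitz in $(\theta,\mathbf z)$. To obtain them, multiply the holomorphic extensions by a fixed smooth cutoff.
- Every trajectory extends holomorphically, with a uniform bound, to the disc of radius $\rho$ about each $t\in[0,T]$. This is Cauchy's existence theorem.

The estimator has four steps.

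1. **Split.** Cut $[0,T]$ into $\lceil2T/\rho\rceil$ equal windows. Cut each window into as many equal blocks of length at least $4\Delta$ as possible. Subsample 1 takes one observation from the first quarter of each block, and subsample 2 takes one from the third quarter.

2. **Smooth.** On each window, fit a polynomial $\hat{\mathbf x}^{(a)}$ of degree $m=\lceil10\log N\rceil$ to subsample $a\in\{1,2\}$ by least squares. Let $s_a(t)$ be the standard deviation of a coordinate of $\hat{\mathbf x}^{(a)}(t)$ under independent standard noise. It depends only on the times.

3. **Debias.** With $\boldsymbol\zeta\sim\mathcal N(0,I_d)$, define for each $j$ and $g\in\mathcal F$
$$\hat D^{(a)}_{j,g}(t)=\frac{d}{dt}\hat x_j^{(a)}(t)-\operatorname{Re}\,\mathbb E_{\boldsymbol\zeta}\,\bar g\big(\hat{\mathbf x}^{(a)}(t)+\mathrm i\,s_a(t)\boldsymbol\zeta\big).$$

4. **Score.** Put $Q_j(g)=\langle\hat D^{(1)}_{j,g},\hat D^{(2)}_{j,g}\rangle_T$. Include $l\to j$ in $\hat G$ if and only if
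$$\inf\{Q_j(g):g\in\mathcal F,\ \partial_lg\equiv0\}>\lambda.$$

**Remark on optimization.** Step 4 is a non-convex problem. Theorem 2 concerns its global value and makes no claim about running time.

## 4 A chaotic network of small amplitude

This section constructs the example behind both lower bounds. Assumption 2 is in force.

### 4.1 Building blocks

It suffices to use one hidden layer. Indeed, take $z_1$ with $\phi'(z_1)\ne0$, and set $\phi_1=\phi$ and $\phi_{i+1}=\phi(z_1+\epsilon_i\phi_i)$. Pointwise, $\phi_{i+1}'''=\epsilon_i\phi'(z_1)\phi_i'''+O(\epsilon_i^2)$. Small $\epsilon_i$ therefore give $\phi_M'''\not\equiv0$, and parallel chains of units implement a one-layer network with activation $\phi_M$.

Choose $z_0$ with $\phi'(z_0)\phi'''(z_0)\neq0$ and define

$$\sigma_1(z)=\frac{\phi(z_0+\epsilon z)-\phi(z_0-\epsilon z)}{2\epsilon\phi'(z_0)},\qquad\sigma_3(z)=\frac{\sigma_1(2z)-2\sigma_1(z)}{\sigma_1'''(0)},$$

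$$\Gamma(z,x)=\tfrac1{24}\big[\sigma_3(z+x+1)+\sigma_3(z-x-1)-\sigma_3(z+x-1)-\sigma_3(z-x+1)\big].$$

All three are odd in $z$. For $|z|,|x|\le1$,

$$\sigma_1(z)=z+O(|z|^3),\quad\sigma_3(z)=z^3+O(|z|^5),\quad\Gamma(z,x)=A(x)z+O(|z|^3),\tag{2}$$

where $A(x)=[\sigma_3'(x+1)-\sigma_3'(x-1)]/12$ is odd. As $\epsilon\to0$, the functions $\sigma_1,\sigma_3,A$ tend to $z,z^3,x$, locally uniformly with their derivatives. Fix $\epsilon$ so that $\sigma_1'$ and $A'$ lie in $[\frac12,2]$ on $[-2,2]$.

Let $\chi$ solve $\chi_1'=-\Omega\sigma_1(\chi_2)$, $\chi_2'=\Omega\sigma_1(\chi_1)$ with $\chi(0)=(1,0)$. It conserves $\int_0^{\chi_1}\sigma_1+\int_0^{\chi_2}\sigma_1$, so it traces a closed convex curve in $[-1,1]^2$. Choose $\Omega>0$ so that its minimal period is $2$. By the symmetries of the equation,

$$\chi(s+1)=-\chi(s),\qquad\chi(-s)=(\chi_1(s),-\chi_2(s)),\qquad\chi_1>0\text{ on }(-\tfrac12,\tfrac12).\tag{3}$$

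Put $a(s)=A(\chi_1(s))$. Then $|a|\le2$, $a(0)\ge\frac12$, and $a(s+1)=a(1-s)=-a(s)$. For a small amplitude $\delta>0$, define

$$L=\frac{7\log(1/\delta)}{\int_0^{1/2}a},\qquad\psi(r)=\delta^7\exp\int_0^ra(r'/L)\,dr',\quad0\le r\le L.$$

The pulse $\psi$ rises from $\delta^7$ to $\psi(L/2)=1$ and returns to $\delta^7$. It satisfies $\psi(r)\ge e^{-2|r-L/2|}$. Hence the integrals $J_i=\int_0^L\psi^i$ satisfy $J_1\ge J_2\ge J_4\ge\frac15$.

### 4.2 The model

Write $u=x_3+x_4$, $w=x_3+2x_4$ and $\kappa=\sigma_3-\delta^2(J_4/J_2)\sigma_1$. Starting from $\mathbf x(0)=(1,0,\dots,0)$, consider

$$\begin{aligned}\dot x_1&=-\tfrac\Omega L\sigma_1(x_2),&\qquad\dot u&=\Gamma(u,x_1)+\delta^{10}\kappa(w),\\ \dot x_2&=\tfrac\Omega L\sigma_1(x_1),&\dot w&=-\Gamma(w,x_1)+\delta^{10}\kappa(u)+b,\end{aligned}\tag{4}$$

with $\dot x_j=0$ for $j>4$. The function $\Gamma$ uses 16 units and $\kappa$ uses 4. Thus $\dot x_3=2\dot u-\dot w$ and $\dot x_4=\dot w-\dot u$ use at most 40. For small $\delta$ and $|b|\le1$, all weights are bounded by a constant $\Lambda_0$.

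The first two variables form a slow clock, which amplifies $u$ and $w$ in turn. Each pulse passes through the cubic $\kappa$ and seeds the next. The three small roots of $\kappa$ serve as an alphabet.

The *null system* has the same clock and $f_j=0$ for $j\ge3$. Its trajectory is $\mathbf x^\circ(t)=\mathbf p(t/L)$, where $\mathbf p(s)=(\chi(s),0,\dots,0)$.

Call $[kL,(k+1)L]$ *phase* $k$. Let $\psi_k(t)$ equal $\psi(t-kL)-\delta^7$ on that phase and zero elsewhere. Let $\mathbf v_k=2\mathbf e_3-\mathbf e_4$ for even $k$ and $\mathbf v_k=\mathbf e_4-\mathbf e_3$ for odd $k$. These are the coordinate directions of $u$ and $w$. Write $\|\cdot\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant.

**Lemma 1** (One bias encodes any word). *For all sufficiently small $\delta$ and every $\omega=(\omega_k)_{k\ge1}$ with entries in $\{-1,0,1\}$, there is $b$ with $|b|\le\delta^{14}$ such that the solution of (4) on $[0,\infty)$ is*

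$$\mathbf x^\omega=\mathbf x^\circ+\delta\sum_{k\ge1}\omega_k\psi_k\mathbf v_k+\boldsymbol\varepsilon^\omega,\qquad\|\boldsymbol\varepsilon^\omega\|_{\rm Lip}\le C\delta^{5/2}.\tag{5}$$

Let $K=\lfloor T/L\rfloor-1$. Call $\omega$ *balanced* if each of the signs $\pm1$ occurs at least $K/10$ times among the even indices in $\{1,\dots,K\}$, and likewise among the odd ones.

**Lemma 2** (All edges are strong). *Let $\delta$ be sufficiently small, $K\ge1$, and $\omega$ balanced. The null system has exactly the edges $1\to2$ and $2\to1$. The system of Lemma 1 has exactly these and the six edges from $\{1,3,4\}$ to $\{3,4\}$. Both systems satisfy $\beta_{\min}^2\ge\delta^2L^{-C}$.*

## 5 Discussion

A fixed analytic network has minimax threshold $\sqrt T/N$ for graph recovery, up to logarithms. The loss against the parametric rate comes from its ability to produce nearly $T$ arbitrary signs below the noise level. We close with the limits of the result.

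- **Uniformity.** The hard systems depend on $N$ and $T$, as is usual in minimax bounds. A single fixed system may be much easier to learn.
- **Remaining ranges.** Theorem 2 does not cover $N/\log^7N<T\le N$, and Theorem 1 does not cover $d\le3$. The logarithmic factors in the two theorems do not match.
- **Process noise.** We use the Gaussian observation model on which the proofs of Bellot et al. rest. We make no claim about data generated by a nonlinear stochastic differential equation.

## Appendix: Proofs

The proofs are arranged in three parts.

- Sections A.1 and A.2 analyse the example.
- Sections A.3 and A.4 prove the two theorems.
- Section A.5 proves Proposition 1.

The standard probabilistic inequalities used below can be found in Vershynin (2018).

### A.1 Proof of Lemma 1

Write $b=\delta^{15}B/J_1$ with $|B|\le\delta^{-1/4}$, so that $|b|\le\delta^{14}$ for small $\delta$.

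**One phase.** In phase $k$, use the local time $r=t-kL$. Let $(z_+,z_-)=(u,w)$ for even $k$ and $(z_+,z_-)=(w,u)$ for odd $k$. By (2) and (3), the linear growth rate of $z_\pm$ is $\pm a(r/L)$. Remove it by writing

$$z_+=\delta\,\psi(r)Z_k(r),\qquad z_-=\delta^{15}\psi(r)^{-1}Y_k(r).$$

Both scale factors equal $\delta^8$ at $r=0$ and at $r=L$. Hence

$$Z_{k+1}(0)=Y_k(L),\qquad Y_{k+1}(0)=Z_k(L).$$

Suppose $|Z_k(0)|,|Y_k(0)|\le2$. As long as $|Z_k|\le3$ and $|Y_k|\le\delta^{-3}$, we have $|z_+|\le3\delta\psi$ and $|z_-|\le\delta^5$. Using (2) and $\delta^7\le\psi\le1$,

$$\dot Z_k=\frac{O(|z_+|^3)+\delta^{10}\kappa(z_-)+b\,1_{k\text{ odd}}}{\delta\psi}=O(\delta^2),$$

$$\begin{aligned}\dot Y_k&=\delta^{-15}\psi\,\big[O(|z_-|^3)+\delta^{10}\kappa(z_+)+b\,1_{k\text{ even}}\big]\\&=\delta^{-2}\Big(\psi^4Z_k^3-\frac{J_4}{J_2}\psi^2Z_k\Big)+\frac{B\psi}{J_1}1_{k\text{ even}}+O(1).\end{aligned}$$

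Thus $Z_k$ moves by $O(L\delta^2)$, and $|Y_k|\le CL\delta^{-2}$. Since $L=O(\log(1/\delta))$, neither of the bounds $3$ and $\delta^{-3}$ is reached for small $\delta$. The solution therefore exists and obeys these estimates throughout the phase.

Put $\eta_k=Z_k(0)$. Replacing $Z_k$ by $\eta_k$ in the equation for $Y_k$ costs $O(L)$. Integration gives

$$Z_k(r)=\eta_k+O(L\delta^2),\qquad\eta_{k+1}=\delta^{-2}J_4(\eta_k^3-\eta_k)+B\,1_{k\text{ even}}+O(L^2).\tag{6}$$

**Choosing the bias.** Set $\omega_0=0$. We construct nested compact intervals $\mathcal B_1\supseteq\mathcal B_2\supseteq\cdots$ with two properties.

- For $B\in\mathcal B_k$, the solution exists on $[0,kL]$, and for each $0\le k'<k$ we have $|\eta_{k'}-\omega_{k'}|\le\delta^{3/2}$ and $|Y_{k'}(0)|\le2$.
- The image of $\mathcal B_k$ under the continuous map $B\mapsto\eta_k$ contains $[-2,2]$.

Since $\eta_0=Y_0(0)=0$, (6) gives $\eta_1=B+O(L^2)$. So $\mathcal B_1=[-\delta^{-1/4},\delta^{-1/4}]$ works.

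Given $\mathcal B_k$, choose a compact subinterval $\mathcal B_{k+1}$ that $\eta_k$ maps exactly onto $[\omega_k-\delta^{3/2},\omega_k+\delta^{3/2}]$. On it $|Y_k(0)|=|Z_{k-1}(L)|\le2$, so (6) applies in phase $k$.

At the two values $\eta_k=\omega_k\pm\delta^{3/2}$, the quantity $\eta_k^3-\eta_k$ has opposite signs and modulus at least $\delta^{3/2}/2$. The corresponding values of $\eta_{k+1}$ then have opposite signs and modulus at least

$$\delta^{-1/2}/10-\delta^{-1/4}-CL^2>2.$$

The intermediate value theorem completes the induction.

Take $B\in\bigcap_k\mathcal B_k$. In every phase, $Z_k=\omega_k+O(\delta^{3/2})$ and $\dot Z_k=O(\delta^2)$. As $|\dot\psi|\le2$, both $z_+-\delta\omega_k\psi_k$ and its derivative are $O(\delta^{5/2})$. By (4), both $z_-$ and $\dot z_-$ are $O(\delta^5)$. The remainder $\boldsymbol\varepsilon^\omega$ is continuous across phases, so (5) follows. ∎

### A.2 Proof of Lemma 2

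The equations allow no edges other than those listed. A non-edge has strength zero, so it is enough to bound the listed strengths from below.

**Clock edges.** Suppose $g\in\mathcal F$ ignores $x_2$. In each full clock period, compare the local times $r$ and $2L-r$. By (3), they have the same $x_1$ and opposite $\dot x_1$, while $x_3,x_4=O(\delta)$. The residuals $\dot x_1-g(\mathbf x)$ at these times therefore differ by $2\dot x_1+O(\delta)$.

Full periods cover at least half of $[0,T]$. Hence $\beta_{21}\ge c/L-C\delta\ge c/(2L)$. Comparing $r$ with $L-r$ gives the same bound for $\beta_{12}$. The argument applies to both systems.

**Edges into $j\in\{3,4\}$.** Differentiating (4) at $\mathbf p(s)$ gives

$$\begin{pmatrix}\partial_3f_3&\partial_4f_3\\ \partial_3f_4&\partial_4f_4\end{pmatrix}=a(s)\begin{pmatrix}3&4\\-2&-3\end{pmatrix}+O(\delta).$$

Let $g\in\mathcal F$ ignore $x_l$, where $l\in\{1,3,4\}$, and put $D=f_j-g$.

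- If $l\in\{3,4\}$, then $|\partial_lD(\mathbf p(0))|\ge1-O(\delta)$.
- If $l=1$, note that $\mathbf p(0)$ and $\mathbf p(1)$ differ only in $x_1$. Then $|\partial_3D(\mathbf p(0))-\partial_3D(\mathbf p(1))|\ge2-O(\delta)$.

The vectors $\mathbf v_0,\mathbf v_1$ span the $(x_3,x_4)$-plane. So for some $\iota\in\{0,1\}$, the function

$$H(s)=\mathbf v_\iota\cdot\nabla D(\mathbf p(s))$$

satisfies $\max_{[0,2]}|H|\ge c_0$, for an absolute constant $c_0>0$.

Consider all functions $\mathbf v_\iota\cdot\nabla(g_\theta-g_{\theta'})(\mathbf p(s))$ whose maximum modulus on $[0,2]$ is at least $c_0$. They are indexed by a compact set that does not depend on $\delta$. Each is analytic and not identically zero, so at every point it has a nonzero derivative of some order.

A finite subcover gives $m_0$ and $c$ such that $\max_{0\le i\le m_0}|H^{(i)}(s)|\ge c$ for all these functions and all $s\in[0,2]$. The derivatives of order $m_0+1$ are uniformly bounded. Taylor's theorem and the equivalence of norms on polynomials of degree $m_0$ now give, for large $L$,

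$$\int_{-1}^1H(s+r/L)^2\,dr\ge cL^{-2m_0},\qquad s\in[0,2].\tag{7}$$

Since $\omega$ is balanced, there are at least $K/10\ge cT/L$ disjoint pairs of phases $k,k'$ of parity $\iota$ with $\omega_k=1$ and $\omega_{k'}=-1$. Let $|r|\le1$. By (5), the values of $D(\mathbf x^\omega)$ at times $(k+\frac12)L+r$ and $(k'+\frac12)L+r$ differ by

$$2\delta\,\psi(L/2+r)\,H(\iota+\tfrac12+r/L)+O(\delta^2).$$

Here $\psi\ge e^{-2}$. By (7), for small $\delta$ each pair contributes at least $c\delta^2L^{-2m_0}$ to $\int_0^TD(\mathbf x^\omega)^2dt$. Therefore $\beta_{lj}^2\ge c\delta^2L^{-2m_0-1}$. ∎

### A.3 Proof of Theorem 1

Take

$$\delta^2=\frac{\sqrt T}{N\log N}.$$

Then $N^{-1}\le\delta^2\le N^{-1/2}$, so $L\asymp\log N$ and $K\asymp T/\log N\to\infty$.

**Whitening.** For $i\ge2$, let $\rho_i=e^{-(t_i-t_{i-1})/\tau}$ and $q_i=\min\{1,(t_i-t_{i-1})/\tau\}$. Let $q_1=1$. For a path $\mathbf z$ define

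$$(W\mathbf z)_1=\mathbf z(t_1),\qquad(W\mathbf z)_i=\frac{\mathbf z(t_i)-\rho_i\mathbf z(t_{i-1})}{\sqrt{1-\rho_i^2}}.$$

This invertible transformation of the sampled values turns the noise into a standard Gaussian vector.

For $i\ge2$ we have $1-\rho_i\le q_i$ and $1-\rho_i^2\ge q_i/2$. Since $\tau\le1$, we also have $|\mathbf z(t_i)-\mathbf z(t_{i-1})|\le2q_i\|\mathbf z\|_{\rm Lip}$. It follows that

$$|(W\mathbf z)_i|^2\le18q_i\|\mathbf z\|_{\rm Lip}^2,\qquad\sum_iq_i\le\min(n,1+T/\tau)\le2N.\tag{8}$$

**The prior.** Let $\boldsymbol\mu_k=W(\psi_k\mathbf v_k)$. For each $i$, at most two indices $k$ have $(\boldsymbol\mu_k)_i\ne0$. So (8) gives $\sum_{k=1}^K|\boldsymbol\mu_k|^2\le CN$. There is therefore a set $\mathcal K\subseteq\{1,\dots,K\}$ of size at least $0.9K$ on which $|\boldsymbol\mu_k|^2\le CN/K$.

The same overlap property gives $|\sum_kc_k\boldsymbol\mu_k|^2\le2\sum_kc_k^2|\boldsymbol\mu_k|^2$ for all real $c_k$. Hence the Gram matrix $\mathsf S$ of $(\boldsymbol\mu_k)_{k\in\mathcal K}$ has operator norm at most $CN/K$.

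Let the $\omega_k$ be independent uniform signs on $\mathcal K$ and zero elsewhere. The set $\mathcal K$ contains at least $0.4K-1$ indices of each parity. Thus $\omega$ is balanced with probability $1-o(1)$.

**Indistinguishability.** Subtract $\mathbf x^\circ$ from the data and whiten. The null law becomes $\mathbb P^\circ=\mathcal N(0,I)$. By (5), the law under $\omega$ becomes

$$\mathbb P^\omega=\mathcal N\Big(\delta\sum_k\omega_k\boldsymbol\mu_k+W\boldsymbol\varepsilon^\omega,\ I\Big).$$

Let $\mathbb Q$ be the mixture of these laws with $W\boldsymbol\varepsilon^\omega$ omitted. With $\omega'$ an independent copy of $\omega$, and using $\cosh z\le e^{z^2/2}$,

$$1+\chi^2(\mathbb Q\,\|\,\mathbb P^\circ)=\mathbb E\,e^{\delta^2\omega^\top\mathsf S\omega'}\le\mathbb E\,e^{\delta^4|\mathsf S\omega|^2/2}\le e^{C\delta^4N^2/K}\le e^{C/\log N}.$$

By (5) and (8), the omitted shift satisfies $|W\boldsymbol\varepsilon^\omega|^2\le CN\delta^5\le C\delta$. Restoring it changes each Gaussian law by $o(1)$ in total variation. Hence $\mathbb E_\omega\mathbb P^\omega$ is within $o(1)$ of $\mathbb P^\circ$ in total variation.

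Writing $G^\circ$ for the null graph, every estimator satisfies

$$\mathbb P^\circ(\hat G\ne G^\circ)+\mathbb E_\omega\mathbb P^\omega(\hat G=G^\circ)\ge1-o(1).$$

Discarding unbalanced words costs $o(1)$. By Lemma 2, the remaining alternatives have a graph different from $G^\circ$. These systems and the null system all have $\beta_{\min}^2\ge\sqrt T/(N\log^CN)$. On at least one of them, the error probability is at least $\frac12-o(1)$. ∎

### A.4 Proof of Theorem 2

**Reduction to independent noise.** We have $\Delta\le\log^{-5}N$, so for large $N$ all blocks have length between $4\Delta$ and $8\Delta$. At most $N$ observations are retained, and they are at least $\Delta\ge\tau\log^2N$ apart.

Their noise covariance is therefore within $CNe^{-\log^2N}$ of the identity in Frobenius norm. By the Gaussian relative entropy formula and Pinsker's inequality, their noise is within $o(1)$ in total variation of independent standard noise. We assume the latter from now on.

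**The polynomial fits.** Windows have length between $\rho/4$ and $\rho/2$. For a polynomial $p$ of degree at most $m$ on a window, the Nikolskii and Markov inequalities (DeVore & Lorentz, 1993, Chapter 4) state that

$$\|p\|_\infty\le Cm\|p\|_{L^2},\qquad\|p'\|_\infty\le Cm^2\|p\|_\infty.$$

Each subsample has one point per block. Its Riemann sum for $p^2$ therefore differs from $\|p\|_{L^2}^2$ by at most $C\Delta m^4\|p\|_{L^2}^2$, and $\Delta m^4=o(1)$. With sums over one subsample in one window, we obtain

$$\|p\|_\infty^2\le Cm^2\Delta\sum_ip(t_i)^2,\qquad\|p'\|_\infty^2\le Cm^6\Delta\sum_ip(t_i)^2.$$

Least squares is an orthogonal projection of the data vector. So the fitted value and derivative at $t$ are linear functionals of the data, with norms at most $Cm\sqrt\Delta$ and $CS$ respectively, where $S=m^3\sqrt\Delta$. In particular,

$$s_a(t)^2\le C\log^{-3}N,\qquad S^2\asymp(T/N)\log^8N\le\log N.\tag{9}$$

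By Cauchy's estimates, the Taylor polynomial of degree $m$ at the centre of a window approximates $\mathbf x$ and $\dot{\mathbf x}$ on that window within $Cm4^{-m}\le N^{-10}$. The fit reproduces polynomials and uses $O(1/\Delta)$ points. Its value and derivative thus have bias $O(m^3N^{-10})=O(N^{-9})$.

**The debiased residual.** Fix $j$ and $g$, and write $D=\dot x_j-g(\mathbf x)$. The centred fit at time $t$ has the law of $s_a(t)\boldsymbol\zeta'$, where $\boldsymbol\zeta'$ is an independent copy of $\boldsymbol\zeta$.

The law of $\mathbf U=s_a(t)(\boldsymbol\zeta'+\mathrm i\boldsymbol\zeta)$ is invariant under multiplication by unit complex numbers. Averaging over those numbers and using the mean value property gives

$$\mathbb E\big[\bar g(\mathbf x(t)+\mathbf U)1_{|\mathbf U|<\rho}\big]=g(\mathbf x(t))\,\mathbb P(|\mathbf U|<\rho).$$

By (9), $\mathbb P(|\mathbf U|\ge\rho)\le Ce^{-c\log^3N}$. Since $\bar g$ is bounded and Lipschitz, the mean $\bar D_a=\mathbb E\hat D^{(a)}_{j,g}$ satisfies $\|\bar D_a-D\|_\infty\le CN^{-9}$.

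The fluctuation $E_a(t)=\hat D^{(a)}_{j,g}(t)-\bar D_a(t)$ is a centred $CS$-Lipschitz function of the noise in one subsample of one window. By Gaussian concentration, its sub-Gaussian norm is at most $CS$. Fluctuations from different windows or different subsamples are independent.

**Concentration of the score.** Expand

$$Q_j(g)=\langle\bar D_1,\bar D_2\rangle_T+\langle\bar D_1,E_2\rangle_T+\langle E_1,\bar D_2\rangle_T+\langle E_1,E_2\rangle_T.$$

As $D$ is uniformly bounded, the first term is $\|D\|_T^2+O(N^{-9})$.

For a window $I$, the integral $\int_I\bar D_1E_2$ is centred with sub-Gaussian norm at most $CS(\int_I\bar D_1^2)^{1/2}$. By independence, the second term has sub-Gaussian norm at most $CS\|\bar D_1\|_T/\sqrt T$. The third term is symmetric.

The integrals $\int_IE_1E_2$ are independent and centred, with sub-exponential norm at most $CS^2$. There are $O(T)$ of them. Bernstein's inequality bounds the modulus of the last term by $CS^2\log^2N/\sqrt T$, except with probability $2e^{-\log^2N}$.

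Combining these bounds, with probability at least $1-6e^{-\log^2N}$,

$$\big|Q_j(g)-\|D\|_T^2\big|\le C\|D\|_T\frac{S\log N}{\sqrt T}+C\frac{S^2\log^2N}{\sqrt T}.$$

Young's inequality and (9) then give

$$\big|Q_j(g)-\|D\|_T^2\big|\le\frac12\|D\|_T^2+\frac{C\lambda}{\log N}.\tag{10}$$

**Uniformity.** An $N^{-2}$-net of $\Theta$ has at most $N^C$ points. So (10) holds on the net, for all $j$, with probability $1-o(1)$.

By (9) and Markov's inequality, both fitted derivatives have $\|\cdot\|_T$-norm at most $\log N$ with probability $1-o(1)$. On that event, $Q_j(g_\theta)$ and $\|D\|_T^2$ are $C\log N$-Lipschitz in $\theta$. Thus (10) extends to all $g\in\mathcal F$, with a larger constant.

**Conclusion.** If $l\to j$ is absent from $G$, then $g=f_j$ is admissible in Step 4 and has $D=0$. By (10), $Q_j(f_j)\le C\lambda/\log N\le\lambda$, so the edge is not reported.

If $\beta_{lj}^2\ge4\lambda$, every admissible $g$ has $Q_j(g)\ge2\lambda-C\lambda/\log N>\lambda$, so the edge is reported. ∎

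### A.5 Proof of Proposition 1

Expanding the square gives

$$\mathcal R_n(\mathbf z)-\mathcal R(\mathbf z)=-\frac2n\sum_i\boldsymbol\xi_i\cdot\mathbf z(t_i)+V,$$

where $V$ is centred, does not depend on $\mathbf z$, and has $\mathbb E|V|\le Cn^{-1/2}$.

**Lower bound.** Fix $\delta$ to be a small constant, so that $K\asymp T$. The Varshamov–Gilbert bound supplies $e^{cK}$ words in $\{\pm1\}^K$ that differ pairwise in at least $K/8$ places. Extend them by zeros and apply Lemma 1.

Each phase contains at least $n/T$ observation times within distance $1$ of its midpoint. If two words differ in that phase, (5) shows that their trajectories differ at these times by at least

$$2\delta(e^{-2}-\delta^7)-C\delta^{5/2}\ge\delta/8.$$

The sampled trajectories are therefore $c\sqrt n$-separated in $\mathbb R^{nd}$. Sudakov's inequality gives $\mathbb E\sup_{\mathbf z\in\mathcal S}\big(-\sum_i\boldsymbol\xi_i\cdot\mathbf z(t_i)\big)\ge c\sqrt{nT}$. Since $\mathbb EV=0$, the lower bound follows.

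**Upper bound.** On each of the $O(T)$ windows of Section 3.3, a trajectory is determined within $\varepsilon$ by $O(\log(C/\varepsilon))$ bounded, rescaled Taylor coefficients, each rounded to accuracy $c\varepsilon$. The logarithm of the $\varepsilon$-covering number of $\mathcal S$ in the supremum norm is thus at most $CT\log^2(C/\varepsilon)$. Its square root is integrable at zero, and Dudley's inequality gives the bound $C\sqrt{T/n}$. ∎
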